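# Computational limits of abundance estimation and EM algorithms for capture–recapture models with behavioral effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood methods for the abundance of a closed population are justified by theorems about a global maximizer, but they are computed by local algorithms. We show that behavioral effects can make this gap impossible to close, even under a correctly specified model. First, we consider a Huggins–Alho model with known occasion scores in which the behavioral response depends on $s$ covariates. For every integer $R\ge2$, we construct populations with capture probabilities bounded away from zero and one. On these populations the penalized empirical likelihood (PEL) estimator is consistent once the abundance is of larger order than $s^2$. Yet, unless NP = RP, no polynomial-time method estimates the abundance within a prescribed factor below $\sqrt R$. The threshold is sharp, since a fixed multiple of the number of animals caught attains $\sqrt R$. Second, we construct identifiable, strongly trap-shy populations under the classical model $\mathrm M_{htb}$ for which the expectation–maximization (EM) algorithm stays near an arbitrarily wrong initial abundance forever. Third, we show that the other seven classical models have no spurious stationary point of the limiting likelihood, under finite covariate support and the usual identifiability conditions. In those models, EM fixed points with bounded coefficients are consistent.

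## 1 Introduction

Capture–recapture experiments are a standard way to count a population that cannot be enumerated. The chance of catching an animal may depend on the occasion ($t$), on its covariates ($h$), and on whether it has been caught before ($b$). These three effects generate the eight models of Otis et al. (1978). The logistic model of Huggins (1989) and Alho (1990) accommodates all eight, as well as interactions among the effects.

Abundance in this model is usually estimated by conditional likelihood (CL) or by empirical likelihood (EL; Liu, Li and Qin, 2017). Liu, Li and Liu (2022), hereafter LLL, extended EL to behavioral effects and stabilized it with a penalty. Their Theorem 1 gives the limiting distribution of the maximum PEL estimator. Their Theorem 2 states that an EM algorithm converges to a local maximum, and their concluding section identifies the output with the maximum likelihood estimator. This raises two questions. Does the EM algorithm find the right maximum when the model is correct and the population is large? If not, does some other efficient algorithm?

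The known obstacles to abundance estimation are mainly statistical. Unobserved heterogeneity can destroy identifiability (Link, 2003). With behavioral effects, the CL estimate can be infinite (Alunni Fegatelli and Tardella, 2013). Berchenko (2026) determined how many removals are needed to detect depletion. Huynh (2026) obtained rare-detection thresholds for time-to-detection surveys, together with a small data set having competing maxima. In the problems below, by contrast, the data determine the abundance and the global maximizer recovers it.

The closest computational results concern other models. Jin et al. (2016) showed that correctly specified Gaussian mixtures can have local maxima that trap EM. Blum and Rivest (1992) proved that fitting a small neural network exactly is NP-complete. Pitt and Valiant (1988) turned hard combinatorial instances into sampling distributions, a device that we also use. We know of no corresponding results for the Huggins–Alho model. Hardness of maximizing its likelihood on arbitrary data would not answer our questions, because model-generated data might be easier and abundance might be estimable without maximizing anything.

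We prove three results.

First, we give a sharp lower bound for all efficient estimators when the behavioral response depends on a growing number of covariates. On an explicit family of populations, PEL is consistent. Unless NP = RP, however, no polynomial-time method improves on the worst-case error factor of a rescaled head count by a prescribed margin.

Second, we show without any complexity assumption that the EM algorithm of LLL can be inconsistent under model $\mathrm M_{htb}$. Two covariates suffice. With more covariates, any prescribed finite list of initial abundances fails.

Third, we show that $\mathrm M_{htb}$ is the only one of the eight classical models in which an identifiable population with finitely many covariate values can have a spurious stationary point.

Section 2 reviews the estimators and the algorithm. Section 3 presents the lower bound, Section 4 treats the classical models, and Section 5 discusses the scope of the results. All proofs are in the supplementary material that follows.

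## 2 PEL estimation and the EM algorithm

### 2.1 Model and estimators

Each of $N_0$ independent individuals has a covariate $X$ and a capture history $\omega\in\{0,1\}^K$, where $K\ge2$ is fixed. The Huggins–Alho model is
$$
\operatorname{pr}(\omega_k=1\mid X=x,\omega_1,\dots,\omega_{k-1})=g(\beta^\top z_k),\qquad g(u)=\frac{e^u}{1+e^u},\tag{1}
$$
where $z_k$ is a known function of $x$ and the past. Let $f_k$ indicate a capture before occasion $k$. Model $\mathrm M_{htb}$ has $\beta^\top z_k=t_k+h^\top x+bf_k$. The other seven classical models impose one or more of $h=0$, $b=0$ and $t_1=\dots=t_K$.

Throughout, $X$ takes finitely many values $x_j$, which define $J$ *classes*. For class $j$, let $P_j(\beta)$ be the law of the history and $\phi_j(\beta)$ the probability of no capture. Put $\pi_j=1-\phi_j$, and let $q_j(\beta)$ be the law of the history given at least one capture.

We specify a *population* by the true parameter $\beta_0$ and the class probabilities $\mu_j>0$ among captured individuals. This corresponds to
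$$
\operatorname{pr}(X=x_j)=\frac{\mu_j}{\nu\,\pi_j(\beta_0)},\qquad \nu=\sum_j\frac{\mu_j}{\pi_j(\beta_0)}.
$$
The number caught is $n\sim\mathrm{Bi}(N_0,1/\nu)$, so $\nu$ is the limit of $N_0/n$. Given $n$, the records $(j_i,\omega^i)$ are independent, with class drawn from $\mu$ and history from $q_{j_i}(\beta_0)$. We write $n_j$ for the class counts, $\hat\mu_j=n_j/n$, and $\hat q_j$ for the empirical law of the histories in class $j$.

For real $N\ge n$ and a probability vector $(p_1,\dots,p_n)$, put $\alpha=\sum_ip_i\phi_{j_i}(\beta)$. The penalized log EL is
$$
\ell_p=\log\binom Nn+(N-n)\log\alpha+\sum_{i=1}^n\log\{p_iP_{j_i}(\omega^i;\beta)\}-\operatorname{pen}(N).\tag{2}
$$
Here $\operatorname{pen}(N)=C(N-\widetilde N_c)_+^2$, and $\widetilde N_c$ is the estimator of Chao (1987). We use only that $0\le\operatorname{pen}(N)\le CN^2$, and we assume $C=O_p(N_0^{-2})$ as LLL do.

The PEL estimator maximizes (2), and $C=0$ gives the EL estimator. The CL estimator is $\sum_jn_j/\pi_j(\hat\beta)$, where $\hat\beta$ maximizes $L_c(\beta)=\prod_iq_{j_i}(\omega^i;\beta)$. To avoid questions of existence, a maximizer may be any point whose log likelihood is within one of the supremum.

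Write KL for Kullback–Leibler divergence and $\operatorname{kl}(a,a')$ for its Bernoulli version. Up to a constant, the limit of $-n^{-1}\log L_c$ is
$$
\mathcal D(\beta)=\sum_j\mu_j\operatorname{KL}\{q_j(\beta_0)\,\|\,q_j(\beta)\}.
$$

### 2.2 Algorithm

We consider the version of the algorithm that updates $N$ (LLL, Remarks 1 and 2). Its state is $w\in(0,\infty)^J$, where $w_j$ is the imputed number of missed individuals per captured individual of class $j$. The current abundance is $N=n\sum_j\hat\mu_j(1+w_j)$.

**Step 0.** Choose $N^{(0)}>n$ and set every $w_j=N^{(0)}/n-1$. This is the imputation produced by the initial values $\beta=0$ and $p_i=1/n$ of LLL.

**Step 1.** Add $n_jw_j$ empty histories to class $j$, and obtain $\beta'$ by logistic regression on the completed data.

**Step 2.** Set $p'_j=(1+w_j)/N$ and $\alpha'=\sum_jn_jp'_j\phi_j(\beta')$. For PEL and EL, let $N'$ maximize $\log\binom Nn+(N-n)\log\alpha'-\operatorname{pen}(N)$. For CL, let $N'=n/(1-\alpha')$.

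**Step 3.** Set $w'_j=(N'-n)p'_j\phi_j(\beta')/\alpha'$ and return to Step 1.

We write $N^{(r)}$ for the abundance after $r$ iterations.

## 3 A lower bound for all efficient estimators

### 3.1 Two abundances with the same records

Fix an integer $R\ge2$, and put $a_k=1+(R-1)2^k$ and $v_k=-\log a_k$. Consider the following instance of (1):
$$
\beta^\top z_k=v_k\,x^\top(h+f_kb),\qquad \beta=(h,b)\in\mathbb R^s\times\mathbb R^s.\tag{3}
$$
The $v_k$ are known occasion scores, and $b$ is a covariate-dependent behavioral response.

First captures depend only on $\theta=x^\top h$. If $\theta=0$, the first capture occurs on occasion $k$ with probability $2^{-k}$. If $\theta=1$, the probability of escaping the first $k$ occasions is
$$
\prod_{l\le k}\frac{a_l}{1+a_l}=\frac{R-1+2^{-k}}R,
$$
so the first capture occurs on occasion $k$ with probability $2^{-k}/R$. When $b=-h$, every recapture probability is $1/2$.

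Thus the values $\theta=0$ and $\theta=1$ give the same law of the history of a captured animal. Their overall capture probabilities are $\pi_*$ and $\pi_*/R$, where $\pi_*=1-2^{-K}$. The records of such a class reveal that $x^\top h\in\{0,1\}$ without revealing which value holds. The classes together can resolve all these choices, but doing so can require solving a satisfiability problem.

### 3.2 The sharp threshold

An estimate is *within a factor $A$* if $1/A\le\widehat N/N_0\le A$. Polynomial time means time polynomial in $n$ and $s$. The equality NP = RP, which is generally believed false, says that satisfiability has a randomized polynomial-time algorithm.

**Theorem 1.** *Fix integers $K,R\ge2$ and a number $1<A<\sqrt R$. There is a family $\mathcal H$ of populations following model (3), with unbounded dimension $s$, that has the following properties.*

*(a) Each population has at most $2s$ classes, and each covariate has at most four nonzero entries, all in $\{\pm1,\pm2\}$. All probabilities (1) lie in $[(R2^K)^{-1},1-(R2^K)^{-1}]$. The CL information per captured individual has least eigenvalue at least $c_0/s$, where $c_0>0$ depends only on $(K,R,A)$.*

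*(b) Along any sequence in $\mathcal H$ with $N_0/s^2\to\infty$, the PEL, EL and CL estimators satisfy $\widehat N/N_0\to1$ in probability.*

*(c) Suppose that, for some constant $c$, a randomized polynomial-time estimator is within a factor $A$ with probability at least $2/3$ for every population in $\mathcal H$ and every $N_0\ge s^c$. Then NP = RP.*

*(d) For every $A'>\sqrt R$, the estimator $\sqrt R\,n/\pi_*$ is within a factor $A'$ with probability tending to one as $N_0\to\infty$, uniformly over $\mathcal H$.*

Part (c) covers other penalties, other starting rules, searches over $N$ and posterior simulation, provided they run in polynomial time. Part (d) shows that the factor $\sqrt R$ cannot be increased for these families. Since $R$ is arbitrary, no constant error factor can be guaranteed efficiently over all regular Huggins–Alho models, unless NP = RP.

**Remark 1.** The bound also applies to intervals. An interval that contains $N_0$ and has ratio of endpoints at most $A^2$ yields an estimate within a factor $A$, namely its geometric midpoint.

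**Remark 2.** If $b=0$ is imposed in (3), each $q_j(\beta)$ is an exponential family with natural parameter linear in $h$. The log CL is then concave for every sample. The difficulty in Theorem 1 is created by the behavioral effect.

## 4 The EM algorithm in the classical models

Model $\mathrm M_{htb}$ has only one behavioral parameter, but it retains a version of the ambiguity above. The odds of a first capture on occasion 1 against a first capture on occasion 2 are
$$
\frac{g(t_1+h^\top x)}{\{1-g(t_1+h^\top x)\}\,g(t_2+h^\top x)}=e^{t_1-t_2}+e^{t_1+h^\top x}.\tag{4}
$$
On a suitable covariate support, one function can be written in several ways as a constant plus a log-linear term. Recaptures identify the correct representation, but they need not remove the other local maxima.

**Theorem 2.** *Let $K\ge2$, $m\ge1$ and $\delta>0$, and let $\nu_0,\dots,\nu_m>1$ be distinct. There is a population following model $\mathrm M_{htb}$, with $m+1$ covariates, $m+3$ classes and $|\nu-\nu_0|<\delta$, such that the following hold as $N_0\to\infty$.*

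*(a) The parameter $\beta_0$ is identifiable and the CL information is nonsingular. The PEL, EL and CL estimators satisfy $\widehat N/N_0\to1$ in probability.*

*(b) Let $1\le i\le m$. If $N^{(0)}/n\to\nu_i$ in probability, then each of the three EM algorithms satisfies*
$$
\operatorname{pr}\Big\{\sup_{r\ge0}|N^{(r)}/n-\nu_i|<\delta\Big\}\to1.
$$

*(c) The function $\mathcal D$ has at least $m$ local minimizers that are not global.*

Taking $m=1$, the ratio of the EM estimate to $N_0$ can be placed near any positive number. The supremum over $r$ shows that no stopping rule helps. Hence "local" in Theorem 2(c) of LLL cannot be replaced by "global", and the limit theory for the maximum PEL estimator need not apply to the EM output.

The next theorem shows that all three effects are needed for a spurious maximum.

**Theorem 3.** *Consider a fixed population following one of the models $\mathrm M_0$, $\mathrm M_t$, $\mathrm M_h$, $\mathrm M_{ht}$, $\mathrm M_b$, $\mathrm M_{hb}$ or $\mathrm M_{tb}$, and fit that model. When covariates are present, assume that their finite support is not contained in an affine hyperplane. For $\mathrm M_{tb}$, assume $K\ge3$. Then:*

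*(a) $\beta_0$ is the only stationary point of $\mathcal D$.*

*(b) Any sequence of fixed points of the PEL, EL or CL algorithm with $\hat\beta=O_p(1)$ satisfies $\hat\beta\to\beta_0$ and $\widehat N/N_0\to1$ in probability.*

The condition $K\ge3$ is needed because two-occasion $\mathrm M_{tb}$ has three parameters and only two free conditional probabilities.

## 5 Conclusion and discussion

Correct specification, identifiability and capture probabilities bounded away from zero do not ensure that abundance can be estimated efficiently, unless NP = RP. A global guarantee for the EM algorithm, or for any efficient replacement, must use further structure. Theorem 3 identifies such structure in seven of the eight classical models. Theorem 2 shows that initialization matters in the eighth, however large the population.

The results have limits. Theorem 1 is a worst-case statement over covariate distributions and uses a growing number of behavioral parameters. It does not assert that $\mathrm M_{htb}$ itself is NP-hard. The populations in Theorem 2 have one dominant class, strong trap shyness, and low capture effort after the second occasion. That theorem concerns the algorithm of Section 2.2 and does not cover a global search of the profile likelihood in $N$. Theorem 3 does not exclude EM sequences whose coefficients diverge. We have not studied how often spurious maxima occur in field data.

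## Supplementary material: proofs

### S1 Preparation

Define
$$
\vartheta(N)=N\log N-n\log n-(N-n)\log(N-n)-\log\binom Nn.
$$
With $k(u)=\log\{1+(N-n)/u\}$, we have $\vartheta(N)=\int_0^nk(u)\,du-\sum_{i=1}^nk(i)$. Since $k$ is nonincreasing,
$$
0\le\vartheta(N)\le\int_0^1\{k(u)-k(n)\}\,du\le\int_0^1\log(n/u)\,du=1+\log n.
$$
Put $y=N(1-\alpha)/n$, $\psi(y)=y-1-\log y$, and
$$
B(N,\alpha)=\log\binom Nn+(N-n)\log\alpha+n\log(1-\alpha)=-N\operatorname{kl}(n/N,1-\alpha)-\vartheta(N).
$$
Applying $u\log(u/u')\ge u-u'$ to the second term of kl gives
$$
B(N,\alpha)\le-n\psi(y),\qquad\text{while}\qquad B(N,\alpha)\ge-1-\log n\ \text{ if }y=1.\tag{5}
$$

**Lemma 1.** *Consider a sequence of populations with $\pi_j(\beta_0)\ge c$ and $\mu_j\ge c/J$ for a fixed $c>0$, and with $N_0/J^2\to\infty$. For each of the three estimators, $\max_j\|q_j(\hat\beta)-q_j(\beta_0)\|_1=o_p(1)$. If also $\max_j|\pi_j(\hat\beta)-\pi_j(\beta_0)|=o_p(1)$, then $\widehat N/N_0\to1$ in probability.*

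*Proof.* Let $\tilde p_i=p_i\pi_{j_i}/(1-\alpha)$, and let $\sigma_j$ be the sum of the $\tilde p_i$ in class $j$. Then $\sigma$ is a probability vector, $N/n=y\sum_j\sigma_j/\pi_j$, and
$$
\ell_p+n\log n=\log L_c(\beta)+\sum_i\log(n\tilde p_i)+B(N,\alpha)-\operatorname{pen}(N).
$$
By Jensen's inequality, $\sum_i\log(n\tilde p_i)\le-n\operatorname{KL}(\hat\mu\|\sigma)$.

Compare the maximizer with the point $\beta=\beta_0$, $\tilde p_i=1/n$, $y=1$. Its abundance $N_*=\sum_jn_j/\pi_j(\beta_0)$ has mean $N_0$. By (5),
$$
\begin{aligned}
&\sum_jn_j\operatorname{KL}\{\hat q_j\|q_j(\hat\beta)\}+n\operatorname{KL}(\hat\mu\|\hat\sigma)+n\psi(\hat y)\\
&\qquad\le\sum_jn_j\operatorname{KL}\{\hat q_j\|q_j(\beta_0)\}+2+\log n+CN_*^2.
\end{aligned}
$$
This also holds for CL, with $\hat\sigma=\hat\mu$ and $\hat y=1$. Bounding KL by Pearson's divergence shows that the sum on the right has mean at most $2^KJ$. The right side is therefore $O_p(J+\log N_0)$.

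Each $n_j$ is binomial with mean at least $c^2N_0/J$. Chebyshev's inequality and a union bound give $\min_jn_j\ge c^2N_0/(2J)$, except with probability at most $4J^2/(c^2N_0)$. Since $J(J+\log N_0)/N_0\to0$, Pinsker's inequality proves the first assertion.

The same display gives $\|\hat\sigma-\hat\mu\|_1=o_p(1)$ and $\hat y=1+o_p(1)$. Also $\|\hat\mu-\mu\|_1=O_p\{(J/N_0)^{1/2}\}$. Under the additional hypothesis, $\widehat N/n=\nu+o_p(1)$, and $n\nu/N_0\to1$ in probability. ∎

We next describe the algorithm in terms of completed data. The completed table of class $j$ has entries $Y_{j\omega}=\hat q_j(\omega)$ for $\omega\ne0$ and $Y_{j0}=w_j$. Its deviance, omitting the usual factor two, is
$$
\begin{aligned}
\Delta_j(w_j,\beta)&=\sum_\omega Y_{j\omega}\log\frac{Y_{j\omega}}{(1+w_j)P_j(\omega;\beta)}\\
&=\operatorname{KL}\{\hat q_j\|q_j(\beta)\}+(1+w_j)\operatorname{kl}\Big(\frac{w_j}{1+w_j},\phi_j(\beta)\Big).
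\end{aligned}\tag{6}
$$
The last term has derivative $\log[w_j/\{(1+w_j)\phi_j\}]$ in $w_j$. It is thus strictly convex in $w_j$, with minimum zero at $w_j^\dagger(\beta)=\phi_j/\pi_j$. Being nonnegative, it also has zero gradient in $\beta$ there.

Step 1 computes the minimizer $\beta'$ in
$$
\Lambda(w)=\min_\beta\sum_j\hat\mu_j\Delta_j(w_j,\beta).
$$
Steps 2 and 3 give $w'=\kappa\Psi(w)$, where
$$
\Psi_j(w)=\frac{(1+w_j)\phi_j(\beta')}{\sum_l\hat\mu_l(1+w_l)\pi_l(\beta')},\qquad \kappa=1+\frac{y'-1}{\alpha'},\qquad y'=\frac{N'(1-\alpha')}n.
$$
For CL, $y'=1$. For PEL and EL, comparison with $N=n/(1-\alpha')$ and (5) give
$$
n\psi(y')\le1+\log n+Cn^2/(1-\alpha')^2.\tag{7}
$$
Thus $y'$ and $\kappa$ tend to one in probability, uniformly for $\alpha'$ in compact subsets of $(0,1)$.

**Lemma 2.** *Let $E(N)=\vartheta(N)+\operatorname{pen}(N)$ for PEL and EL, and $E=0$ for CL. An EM iteration does not increase $\Lambda(w)+E(N)/n$.*

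*Proof.* We use the alternating-maximization view of Neal and Hinton (1998). With $N=n+\sum_jn_jw_j$ and $\sum_jn_jp_j=1$, consider
$$
\sum_i\log\{p_{j_i}P_{j_i}(\omega^i;\beta)\}+\sum_jn_jw_j\log\frac{p_j\phi_j(\beta)}{w_j}+N\log N-E(N).
$$
For fixed $w$, this is maximized at $(\beta',p')$. The maximum equals $-n\Lambda(w)-E(N)$ plus a constant depending only on the data.

For fixed $(\beta',p')$ and $N$, it is maximized by $w_j=(N-n)p'_j\phi_j(\beta')/\alpha'$. The part that then depends on $N$ is
$$
(N-n)\log\frac{\alpha'}{N-n}+N\log N-E(N),
$$
which is maximized by the $N'$ of Step 2. Each iteration therefore consists of two exact block maximizations. ∎

The last lemma is a perturbed form of the usual capture argument for descent methods. We use the maximum norm on $\Omega=(0,\infty)^J$.

**Lemma 3.** *Let $L:\Omega\to[0,\infty)$ and $T:\Omega\to\Omega$ be continuous. Suppose that $T^rw^0$ converges to an isolated zero $w^*$ of $L$. For every $\delta>0$, there are a compact $S\subset\Omega$ and $\gamma>0$ with the following property. Suppose that $|\tilde w^0-w^0|\le\gamma$ and $\sup_S|\tilde L-L|\le\gamma$, and that*
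$$
|\tilde w^{r+1}-T\tilde w^r|\le\gamma,\qquad\tilde L(\tilde w^{r+1})\le\tilde L(\tilde w^r)
$$
*whenever $\tilde w^r\in S$. Then $\sup_r|\tilde w^r-T^rw^0|\le\delta$.*

*Proof.* By continuity, $Tw^*=w^*$. Take a closed ball $V_2\subset\Omega$ about $w^*$, of radius $a\le\delta/2$, containing no other zero of $L$. Take a smaller open ball $V_1$ about $w^*$ on which $|Tw-w^*|\le a/2$. Then $L\ge4c$ on $V_2\setminus V_1$ for some $c>0$.

Choose $r_0$ with $T^rw^0\in V_1\cap\{L<c\}$ for all $r\ge r_0$. Let $S$ be the union of $V_2$ and small closed balls about $w^0,\dots,T^{r_0}w^0$. For sufficiently small $\gamma\le\min(c,a/2)$, continuity gives the conclusion up to time $r_0$, and $\tilde w^{r_0}\in V_1\cap\{\tilde L<2c\}$.

If $\tilde w^r$ lies in this last set, its successor lies in $V_2$ and has $\tilde L<2c$. The successor therefore has $L<3c$ and lies in $V_1$. Induction completes the proof. ∎

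### S2 Proof of Theorem 1

**Construction.** Choose a rational $\zeta\in(0,1)$ such that
$$
A^2(1+\zeta R)<(1-\zeta)R.\tag{8}
$$
Consider a Boolean circuit of NAND gates. Number its wires, meaning its inputs and gate outputs, by $2,\dots,s$, with output wire $s$. Let $\mathbf e_1,\dots,\mathbf e_s$ be the unit vectors. The support $\mathcal X$ consists of

- the vectors $\mathbf e_1,\dots,\mathbf e_s$, $\mathbf e_s-\mathbf e_1$ and $-\mathbf e_1$;
- the vector $\mathbf e_i+\mathbf e_j+2\mathbf e_l-2\mathbf e_1$ for each gate with inputs $i,j$ and output $l$.

There are at most $s-2$ gates, so $J\le2s$.

For bits $h_i,h_j,h_l$, we have $h_i+h_j+2h_l-2\in\{0,1\}$ exactly when $h_l=\operatorname{NAND}(h_i,h_j)$. This encoding appears in Groth, Ostrovsky and Sahai (2006). Hence, for $h\in\{0,1\}^s$ with $h_1=1$, the condition
$$
x^\top h\in\{0,1\}\quad\text{for all }x\in\mathcal X\setminus\{-\mathbf e_1\}\tag{9}
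$$
holds exactly when $(h_2,\dots,h_s)$ are the wire values of a satisfying input.

Suppose that the circuit has exactly one satisfying input, and let $h^0$ be the corresponding vector. For each $i\in\{2,\dots,s\}$, include in $\mathcal H$ the population
$$
\beta_0=(h^0,-h^0),\qquad\mu=(1-\zeta)\,\delta_{\mathbf e_i}+\zeta\operatorname{Unif}(\mathcal X),
$$
where $\delta_{\mathbf e_i}$ is a point mass.

**Part (a).** The claims about the covariates hold by construction. First-capture probabilities are $1/(1+a_k^\theta)$ with $\theta\in\{-1,0,1\}$, and recapture probabilities are $1/2$. The stated bounds follow from $1+a_k\le R2^K$.

At $\theta=x^\top h$, the odds of a first capture on occasion 1 against occasion 2 are
$$
\rho(\theta)=a_1^{-\theta}+(a_2/a_1)^\theta.
$$
This function is strictly convex and tends to infinity at both ends, and $\rho(0)=\rho(1)=2$. Hence $\rho(-1)>2$, and $\rho'(0)$ and $\rho'(1)$ are nonzero.

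In class $\mathbf e_l$, the CL factors into a first-capture term depending on $h_l$ and a recapture term depending on $h_l+b_l$. Each has positive information. The information for $(h_l,b_l)$ is thus one of two fixed positive definite matrices. Summing over $l$, with weights at least $\zeta/(2s)$, proves the eigenvalue bound.

**Part (b).** Lemma 1 applies because $\pi_j(\beta_0)\ge\pi_*/R$ and $\mu_j\ge\zeta/J$. It gives, in probability,
$$
\max_{x\in\mathcal X\setminus\{-\mathbf e_1\}}|\rho(x^\top\hat h)-2|\to0,\qquad\rho(-\hat h_1)\to\rho(-1)>2.
$$
The first limit shows that each $x^\top\hat h$ in the maximum is within $o_p(1)$ of $\{0,1\}$, uniformly in $x$. In particular, $\|\hat h-h^*\|_\infty=o_p(1)$ for a nearest binary vector $h^*$. The second limit forces $h_1^*=1$ with probability tending to one.

Since $\|x\|_1\le6$ and $x^\top h^*$ is an integer, $h^*$ also satisfies (9) with probability tending to one. On these events, uniqueness gives $h^*=h^0$. Thus $\max_j|\pi_j(\hat\beta)-\pi_j(\beta_0)|=o_p(1)$, and Lemma 1 proves (b).

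**Part (d).** The ratio $\pi_*/\pi_j(\beta_0)$ equals $1$ when $\theta=0$, equals $R$ when $\theta=1$, and lies in $(0,1)$ when $\theta=-1$. The only class of the last kind is $-\mathbf e_1$. It has the same weight as $\mathbf e_1$, whose ratio is $R\ge2$. Therefore $1\le\pi_*\nu\le R$. Since $n\nu/N_0\to1$ in probability uniformly over $\mathcal H$, (d) follows.

**Part (c).** The same ratios give
$$
\pi_*\nu\le1+\zeta R\ \text{ if }h_i^0=0,\qquad\pi_*\nu\ge(1-\zeta)R\ \text{ if }h^0_i=1.\tag{10}
$$

A record can be simulated from the circuit and $i$ without knowing $h^0$. First draw $x$ from $\mu$. If $x\ne-\mathbf e_1$, draw the first-capture occasion with probabilities $2^{-k}/\pi_*$, which is correct by Section 3.1. If $x=-\mathbf e_1$, use the fixed law for $\theta=-1$. Fill in the later occasions with fair coin flips.

Assume that the estimator in (c) exists, with $c$ a positive integer without loss of generality. By (8), we may choose $\gamma\in(0,1/2)$ and a rational $u$ with
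$$
A(1+\gamma)(1+\zeta R)<u<(1-\gamma)(1-\zeta)R/A.
$$
Let $M=M_0s^c$ for a large fixed integer $M_0$. Draw $n\sim\operatorname{Poisson}(M)$, simulate $n$ records, and run the estimator.

By Poisson thinning, these data have the same law as data from the population with a random size $N_0\sim\operatorname{Poisson}(M\nu)$. Since $\nu\ge1$, for large $M_0$ we have $|N_0/(M\nu)-1|\le\gamma$ and $N_0\ge s^c$ with probability at least $0.99$. Conditioning on $N_0$ and using (10), the indicator of $\pi_*\widehat N/M>u$ equals $h_i^0$ with probability at least $0.66$. The simulation can be carried out in time polynomial in $s$ to total variation error $0.01$, which leaves success probability at least $0.65$.

Take a majority over $O(\log s)$ repetitions for each $i$. This recovers all of $h^0$ with probability at least $1/2$. Now apply the procedure to an arbitrary circuit, stopping at its polynomial time bound, and accept only if the recovered input satisfies the circuit. Unsatisfiable circuits are always rejected, and uniquely satisfiable ones are accepted with probability at least $1/2$.

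Valiant and Vazirani (1986) proved that a randomized polynomial-time test with these two properties for Boolean formulas implies NP = RP. A formula can be converted in polynomial time into a NAND circuit with the same inputs, so (c) follows. ∎

### S3 Proof of Theorem 2

**Construction.** Index the classes by $j=0,\dots,m+2$ and the covariate coordinates by $i=0,\dots,m$. For small $\tau,\epsilon>0$, chosen in that order, set
$$
x_{ji}=\log\{1+(2\nu_i-1)j\tau\},\qquad\mu_j=\epsilon\ \ (j\ge1),\qquad\mu_0=1-(m+2)\epsilon.
$$
In particular, $x_0=0$. For $u>0$, define $t(u)=(-\log(1+2u),-\log(2u))$. The true parameter is
$$
(t_1,t_2)=t(\nu_0-1),\qquad h=\mathbf e_0,\qquad b=t_3=\dots=t_K=2\log\epsilon.
$$
By (4), the true first-capture odds in class $j$ are $\rho_j=1+j\tau$.

We first analyze a limiting iteration and then transfer its behavior to the sample algorithm.

**Step 1: the limiting iteration.** For any $m+2$ distinct positive numbers $c_i$, the square matrix with entries $\log(1+c_ij\tau)$, $1\le j\le m+2$, is nonsingular. To see this, suppose that $\sum_i\xi_i\log(1+c_iu)$ vanishes at $u=0,\tau,\dots,(m+2)\tau$. Its derivative then has $m+2$ zeros. This derivative is a rational function with numerator of degree at most $m+1$, so it vanishes identically. Its distinct poles force every $\xi_i=0$. In particular, the $x_j$ span $\mathbb R^{m+1}$.

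Merge the histories into three outcomes: first caught on occasion 1, first caught on occasion 2, and caught on neither. Their model probabilities depend only on $(t_1,t_2,h)$. Let $\bar\phi_j$ be the probability of the third outcome. Let $\bar\Delta_j$ be the deviance, as in (6), of the table
$$
\Big(\frac{\rho_j}{1+\rho_j},\ \frac1{1+\rho_j},\ w_j\Big).\tag{11}
$$
It is a sum of two binomial deviances and is strictly convex and coercive in $(t_1+h^\top x_j,\ t_2+h^\top x_j)$. Also, $\bar\Delta_0=0$ exactly when $(t_1,t_2)=t(w_0)$.

Define
$$
L(w)=\min_h\sum_{j\ge1}\bar\Delta_j\{w_j,t(w_0),h\},\qquad T_j(w)=(1+w_j)\,\bar\phi_j\{t(w_0),h(w)\},
$$
where $h(w)$ is the minimizer. Strict convexity and coercivity make $h$, $L$ and $T$ continuous. Note that $T_0(w)=w_0$.

By (4) and (6), $L(w)=0$ exactly when some $h$ satisfies
$$
h^\top x_j=\log\{1+(1+2w_0)j\tau\},\qquad w_j=\bar\phi_j/(1-\bar\phi_j)\qquad(j\ge1).
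$$
The nonsingularity above forces $w_0=\nu_i-1$ and $h=\mathbf e_i$ for some $i$. Thus $L$ has exactly $m+1$ zeros, denoted by $w^{[0]},\dots,w^{[m]}$.

**Step 2: convergence of the limiting iteration.** We show that, for small $\tau$, the orbit of $w^0=(\nu_i-1,\dots,\nu_i-1)$ under $T$ converges to $w^{[i]}$.

Along this orbit, $(t_1,t_2)$ is constant. The fitted odds (4) are $\lambda_i+(1-\lambda_i)e^{h^\top x_j}$, where $\lambda_i=1-1/(2\nu_i-1)\in(0,1)$. Let $d_j(h^\top x_j)$ be the divergence between the Bernoulli laws with odds $\rho_j$ and with these fitted odds. It is the first term in the decomposition (6) of $\bar\Delta_j$.

With $w_j^\dagger=\bar\phi_j/(1-\bar\phi_j)$ evaluated at $h(w)$, we have
$$
T_j(w)-w_j^\dagger=\bar\phi_j\,(w_j-w_j^\dagger).
$$
Strict convexity in (6) therefore gives $L(Tw)\le L(w)$, with equality only if $w=w^\dagger$.

At $w^0$ and $h=0$, the second term of (6) vanishes, so $L(w^0)\le\sum_jd_j(0)$. This bound tends to zero with $\tau$. On the other hand,
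$$
d_j(+\infty)=\infty,\qquad d_j(-\infty)\ge\operatorname{kl}\{1/2,\lambda_i/(1+\lambda_i)\}>0.
$$
Fix $\tau$ so that $\sum_jd_j(0)$ is below this positive number for every $i$. Along the orbit, $d_j\le L(w^0)$, so each $h^\top x_j$ stays bounded. The $\bar\phi_j$ then stay in a compact subset of $(0,1)$, and the orbit stays in a compact subset of $\Omega$.

Any limit point $w$ has $L(Tw)=L(w)$, so $w=w^\dagger$. By the observation after (6), $h(w)$ is then stationary for $\sum_jd_j(h^\top x_j)$. But $d_j'(\theta)$ has the sign of $\theta-x_{ji}$, so
$$
(h-\mathbf e_i)^\top\nabla_h\sum_jd_j(h^\top x_j)>0\quad\text{unless }h=\mathbf e_i.
$$
Hence $w^{[i]}$ is the only limit point.

**Step 3: the limit $\epsilon\to0$.** Let $\Lambda_\epsilon$ and $\Psi_\epsilon$ be $\Lambda$ and $\Psi$ computed from the population frequencies. We claim that
$$
\Lambda_\epsilon/\epsilon\to L,\qquad\Psi_\epsilon\to T,\qquad\text{uniformly on compact subsets of }\Omega.\tag{12}
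$$
It suffices to prove convergence along arbitrary sequences $\epsilon\to0$ and $w^\epsilon\to w\in\Omega$.

For an upper bound, use $(t_1,t_2)=t(w_0^\epsilon)$, $h=h(w)$, and the true $b,t_3,\dots,t_K$. Consider the histories $10\cdots0$, $010\cdots0$ and $0\cdots0$. Their table entries and fitted probabilities differ by $O(\epsilon^2)$ from the three-outcome versions. Every other entry is $O(\epsilon^2)$ and has the same order in $\epsilon$ as its fitted probability. Thus $\Delta_j=\bar\Delta_j+O(\epsilon^2)$. Since $\bar\Delta_0=0$,
$$
\limsup\Lambda_\epsilon(w^\epsilon)/\epsilon\le L(w).\tag{13}
$$

At the actual minimizer, (13) gives $\Delta_0=O(\epsilon)$ and $\Delta_j=O(1)$ for $j\ge1$. Merging cells cannot increase a deviance, and the merged tables converge to (11). It follows that $(t_1,t_2)\to t(w_0)$ and that $h$ is bounded. Along any subsequence on which $h\to h^*$,
$$
\liminf\Lambda_\epsilon(w^\epsilon)/\epsilon\ge\sum_{j\ge1}\bar\Delta_j\{w_j,t(w_0),h^*\}\ge L(w).
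$$
With (13), this proves the first limit in (12) and shows that $h\to h(w)$.

By Pinsker's inequality and $\Delta_0\to0$, the fitted probability of a first capture after occasion 2 tends to zero in class 0. The fitted probability of escaping the first two occasions tends to $w_0/(1+w_0)>0$. Hence the fitted $t_k\to-\infty$ for every $k\ge3$, and $\phi_j\to\bar\phi_j\{t(w_0),h(w)\}$. The denominator of $\Psi_\epsilon$ tends to $(1+w_0)(1-\bar\phi_0)=1$. This proves (12).

**Step 4: part (b).** Apply Lemma 3, with tolerance $\delta/2$, to each orbit in Step 2. Take the union $S$ of the compact sets and the smallest $\gamma$. Fix $\epsilon$ small enough that both errors in (12) are below $\gamma/2$ on $S$. Since $\nu\to\nu_0$ as $\epsilon\to0$, we may also require $|\nu-\nu_0|<\delta$.

For this fixed population, every cell has positive probability and the logistic design has full rank. The completed deviance is therefore strictly convex and coercive in $\beta$. Its minimum and minimizer are continuous in $w$ and the cell frequencies. By the law of large numbers and (7), uniformly on $S$ and in probability,
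$$
\Lambda\to\Lambda_\epsilon,\qquad\kappa\Psi\to\Psi_\epsilon,\qquad E(N)/n\to0.
$$
By Lemma 2, the hypotheses of Lemma 3 hold with probability tending to one for $\tilde L=\{\Lambda+E(N)/n\}/\epsilon$. On that event, all EM iterates are within $\delta/2$ of the limiting orbit.

That orbit is bounded independently of $\epsilon$, and its coordinate $w_0$ is always $\nu_i-1$. Also $\sum_{j\ge1}\hat\mu_j\le2(m+2)\epsilon$ with probability tending to one. Hence
$$
\sup_r|N^{(r)}/n-\nu_i|\le\delta/2+c_1\epsilon,
$$
where $c_1$ does not depend on $\epsilon$. Including $c_1\epsilon<\delta/2$ in the choice of $\epsilon$ proves (b).

**Step 5: part (a).** We recover $\beta$ from the laws $q_j(\beta)$. The recapture logits on occasion 2 are $t_2+b+h^\top x_j$, which determine $h$ and $t_2+b$. Near the true laws, $h^\top x_1\ne0$. The difference of the odds (4) between classes 1 and 0 is $e^{t_1}(e^{h^\top x_1}-1)$, which determines $t_1$. The odds in class 0 then determine $t_2$, and hence $b$. The later recapture logits in class 0 determine $t_3,\dots,t_K$.

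These formulas are smooth and apply to every $\beta$ whose laws are close to the true ones. They give a smooth left inverse of $\beta\mapsto(q_j(\beta))_j$, which proves identifiability and nonsingularity of the information. Lemma 1 now gives $\hat\beta\to\beta_0$ and $\widehat N/N_0\to1$ in probability.

**Step 6: part (c).** Take disjoint closed balls in $\Omega$ about $w^{[0]},\dots,w^{[m]}$. By (12), if $\epsilon$ is chosen small enough, $\Lambda_\epsilon$ attains its minimum over each ball at an interior point $w^*$. Let $\beta^*$ be the logistic fit at $w^*$.

The function $\sum_j\mu_j\Delta_j(w_j,\beta^*)$ dominates $\Lambda_\epsilon$ and equals it at $w^*$. It therefore has a local minimum at $w^*$, so $w^*=w^\dagger(\beta^*)$. For $\beta$ near $\beta^*$, (6) gives
$$
\mathcal D(\beta)\ge\Lambda_\epsilon\{w^\dagger(\beta)\}\ge\Lambda_\epsilon(w^*)=\mathcal D(\beta^*).
$$
We obtain $m+1$ distinct local minimizers. By part (a), at most one is global. ∎

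### S4 Proof of Theorem 3

**Part (a), models without behavioral effects.** Here $q_j(\omega;\beta)\propto\exp(\beta^\top\sum_k\omega_kz_{jk})$ for $\omega\ne0$. Suppose that $\xi^\top\sum_k\omega_kz_{jk}$ is constant in $\omega\neq0$ for every $j$. Comparing histories with one and two captures gives $\xi^\top z_{jk}=0$ for all $j,k$, and hence $\xi=0$. Thus $\mathcal D$ is strictly convex.

**Part (a), models $\mathrm M_b$ and $\mathrm M_{hb}$.** We use a monotonicity argument familiar from single-index models (see, for example, Yehudai and Shamir, 2020). Let $\eta_j$ be the first-capture logit in class $j$. The divergence in that class is a sum of two terms.

The first is a divergence between truncated geometric laws. These form an exponential family whose natural parameter $\log\{1-g(\eta_j)\}$ has nonzero derivative in $\eta_j$. The second is a positive multiple of a Bernoulli divergence with logit $\eta_j+b$. The derivative of each term in its logit has the sign of the fitted logit minus the true logit. The logits are linear in $\beta$ and determine it, so
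$$
(\beta-\beta_0)^\top\nabla\mathcal D(\beta)>0\qquad(\beta\ne\beta_0).
$$

**Part (a), model $\mathrm M_{tb}$.** There is one class. Let $\beta$ be stationary and put $w=w^\dagger(\beta)$. By (6), $\beta$ is the logistic fit to the population table completed with $w$.

Let $u_k>0$ be the true conditional probability of a first capture on occasion $k$. Define
$$
U_k=w+\sum_{l>k}u_l\quad(0\le k\le K),\qquad r_k=u_k-U_{k-1}g(t_k)\quad(1\le k\le K).
$$
Thus $r_k<u_k$ is the first-capture residual, and $1-g(t_k)=(U_k+r_k)/U_{k-1}$. Since $\phi=w/(1+w)=U_K/U_0$,
$$
\prod_{k=1}^K(1+r_k/U_k)=1.\tag{14}
$$
The score equations for the $t_k$ say that $r_1=0$ and that the recapture residual on occasion $k\ge2$ is $-r_k$. The score equation for $b$ then gives $\sum_kr_k=0$.

Put $\xi=w-w^\dagger(\beta_0)$. If $\xi=0$, the completed table is fitted exactly by $\beta_0$, so $\beta=\beta_0$. Suppose that $\xi\ne0$. On occasion $k\ge2$, the log odds ratio of recapture to first capture in the completed table is
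$$
o_k=b_0+\log\{U_k/(U_k-\xi)\}.
$$
This is strictly increasing in $k$ if $\xi>0$ and strictly decreasing if $\xi<0$. Because the two residuals on occasion $k$ are opposite, $r_k$ has the sign of $b-o_k$. As $K\ge3$, the $r_k$ are not all zero. They sum to zero, so they change sign exactly once, say after index $l$.

If $\xi>0$, then $r_k\ge0$ for $k\le l$ and $r_k\le0$ for $k>l$. Since $U_k$ decreases,
$$
\sum_k\log(1+r_k/U_k)<\sum_kr_k/U_k\le\sum_kr_k/U_l=0.
$$
This contradicts (14).

If $\xi<0$, the signs are reversed. Put $Z_l=0$ and $Z_k=r_{l+1}+\dots+r_k$ for $k>l$. Since each residual is less than the corresponding $u_k$, we have $0<U_k<U_l-Z_k$ for $k>l$. Therefore
$$
\prod_{k>l}\Big(1+\frac{r_k}{U_k}\Big)>\prod_{k>l}\frac{U_l-Z_{k-1}}{U_l-Z_k}=\frac{U_l}{U_l-Z_K}.
$$
The remaining factors lie in $(0,1]$, so
$$
\prod_{k\le l}\Big(1+\frac{r_k}{U_k}\Big)\ge1-\sum_{k\le l}\frac{|r_k|}{U_k}\ge1-\frac{Z_K}{U_l}.
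$$
The full product exceeds one, again contradicting (14).

**Part (b).** Since $\hat\beta=O_p(1)$, the fitted $\phi_j$ and $\alpha$ are bounded away from zero and one in probability. By (7), $y\to1$ in probability. At a fixed point,
$$
w_j=\frac{N-n}{N\alpha}\,\phi_j(\hat\beta)(1+w_j),\qquad\frac{N-n}{N\alpha}=\frac{1-(1-\alpha)/y}\alpha=1+o_p(1).
$$
Hence $w=w^\dagger(\hat\beta)+o_p(1)$. The score equation of Step 1, identity (6) and the law of large numbers give $\nabla\mathcal D(\hat\beta)=o_p(1)$. Tightness and part (a) imply $\hat\beta\to\beta_0$ in probability. Finally, $\widehat N/n=\sum_j\hat\mu_j(1+w_j)\to\nu$ in probability. ∎
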